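\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CV}{\mathrm{CV}_n}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\jh}{\widehat{\jmath}}
\DeclareMathOperator{\sgn}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Refitting Nearest-Neighbor Classifiers After Cross-Validation:\\
Exact Conditions for Universal Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a nearest-neighbor classifier that is tuned by $V$-fold
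cross-validation and then refitted on the whole sample is universally
consistent. The number of neighbors is chosen among all odd values below the
training size by minimizing the held-out misclassification rate. In every
dimension $d\geq2$, refitting with the selected number is universally consistent
if and only if the fold size stays bounded. Multiplying that number by $V/(V-1)$
gives a universally consistent rule if and only if $V\to\infty$. Tenfold
cross-validation therefore fails under both conventions. On one noiseless planar
distribution, along a subsequence of sample sizes, its score tends to zero while
the usual refit has error at least $3/8$. The positive results follow from a
one-sided uniform bound on the score and a comparison of the fold classifiers
with the full-sample classifier that needs no stability assumption. Searching
only up to $o(n)$ neighbors restores consistency, but does not give the usual
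refit a distribution-free oracle inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

Does a nearest-neighbor classifier remain universally consistent when
cross-validation chooses the number of neighbors? The usual procedure splits
the sample into $V$ folds, selects the value of $k$ with the smallest held-out
error, and fits the $k$-nearest-neighbor rule to all $n$ observations. The
classifier that it returns has never been validated, because every validated
classifier was fitted to fewer observations.

Stone's theorem \cite{stone} covers deterministic sequences with $k\to\infty$ and
$k/n\to0$. General oracle inequalities for cross-validation cover the classifiers
fitted without a fold \cite{vdv}, and they reach the refitted classifier only
under a stability assumption \cite{lecue}. To our knowledge, it has been open
whether the complete $V$-fold procedure is universally consistent, even for a
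fixed $V$ such as ten. We show that it is not, and we identify the choices of
$V$ for which it is.

\subsection{Contributions}

The main result, Theorem~\ref{thm:main}, treats two ways of refitting. The
\emph{plain} refit keeps the selected number of neighbors. The \emph{rescaled}
refit keeps the selected fraction of the training sample, so it multiplies that
number by $V/(V-1)$, up to rounding. Write $p=n/V$ for the fold size. In $\R^d$
with $d\geq2$,
\begin{align*}
 \text{the plain refit is universally consistent}
   &\iff p\text{ is bounded},\\
 \text{the rescaled refit is universally consistent}
   &\iff V\to\infty.
\end{align*}
Both conditions are also sufficient for $d=1$. All statements hold for every way
of breaking ties among minimizers of the score.

Necessity is proved in Section~\ref{sec:obstructions}. For fixed $V$, the plain
refit already fails on the real line with a piecewise constant density
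(Example~\ref{ex:line}). Theorem~\ref{thm:plain} shows that it fails however
slowly the fold size grows, and it also covers hold-out, repeated and exhaustive
leave-$p$-out validation. Theorem~\ref{thm:rescaled} shows that, with boundedly
many folds, the validation error can be exactly zero while the rescaled refit has
error at least $1/5$.

Sufficiency has two steps. Proposition~\ref{prop:score} shows that a nearly
optimal score forces the held-out predictions to agree with the Bayes rule, even
when $k$ is proportional to $n$. Theorem~\ref{thm:transfer} then passes from the
held-out predictions to the refit. The two need not be close. We prove instead
that a fixed share of the refit's mistakes is repeated in validation.

\subsection{Problem formulation}

Let $(X_i,Y_i)$, $i\in[n]=\{1,\ldots,n\}$, be independent copies of
$(X,Y)\in\R^d\times\{-1,1\}$. Let $\mu$ be the law of $X$, put
$\eta(x)=\E[Y\mid X=x]$, and let $g^*=\sgn\eta$, with $\sgn0=1$. A classifier
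$g$ has risk $L(g)=\Pp\{g(X)\neq Y\}$, computed with the sample held fixed. With
$L^*=L(g^*)$, its excess risk is
\[
 \Ex(g)=L(g)-L^*=\int|\eta|\,\mathbf1\{g\neq g^*\}\,d\mu .
\]
The rule of \emph{order} $j$ takes the majority label of the $k=2j-1$ nearest
training points in Euclidean distance. Write $g_j$ for this rule fitted to the
whole sample.

A \emph{design} is a deterministic sequence of integer pairs $(V,p)$ with
$V\geq2$, $p\geq1$ and $n=Vp\to\infty$. Limits are taken along the design. The
folds $B_1,\ldots,B_V$ partition $[n]$ into sets of size $p$, independently of
the data, and $m=n-p$ is the training size. Let $\widehat y_i(j)$ be the
prediction at $X_i$ of the order-$j$ rule fitted without the fold that contains
$i$. The score and the selected order are
\begin{equation}\label{eq:cv}
 \CV(j)=\frac1n\sum_{i=1}^n\mathbf1\{\widehat y_i(j)\neq Y_i\},
 \qquad
 \jh\in\operatorname*{arg\,min}_{1\leq j\leq m/2}\CV(j),
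\end{equation}
where any measurable minimizer may be used. The procedure returns
$g_{\jh^\sharp}$, where
\begin{equation}\label{eq:refits}
 j^\sharp=j\quad\text{(plain refit)},
 \qquad\text{or}\qquad
 j^\sharp=\lfloor jn/m\rfloor\quad\text{(rescaled refit)}.
\end{equation}
It is \emph{universally consistent} in $\R^d$ if
$\E\,\Ex(g_{\jh^\sharp})\to0$ for every law of $(X,Y)$.

\begin{figure}[t]
\centering\small
\begin{tabular}{c@{\hspace{3em}}c}
\textit{Sufficiency} & \textit{Necessity}\\[3pt]
Orders $j=o(n)$: Lemma~\ref{lem:small}
  & Plain refit, unbounded fold size:\\
Score versus held-out predictions: Proposition~\ref{prop:score}
  & Theorem~\ref{thm:plain}\\
Held-out predictions versus the refit:
  & Rescaled refit, boundedly many folds:\\
Lemma~\ref{lem:deletion} $\Longrightarrow$ Theorem~\ref{thm:transfer}
  & Theorem~\ref{thm:rescaled}\\[2pt]
$\searrow$ & $\swarrow$\\
\multicolumn{2}{c}{\textit{Characterization of the consistent designs}:
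  Theorem~\ref{thm:main}}
\end{tabular}
\caption{How the results combine. Corollary~\ref{cor:truncated} needs only
Lemma~\ref{lem:small}. Proposition~\ref{prop:oracle} reuses the construction
behind Theorem~\ref{thm:plain}.}
\end{figure}

\subsection{Related work}

Devroye, Gy\"orfi and Lugosi \cite[Chapter~26]{dgl} study data-dependent choices
of $k$. Their data-splitting analysis concerns the classifier fitted to the
training part. For nearest-neighbor regression with squared loss, Li \cite{li}
proves consistency of leave-one-out selection, and Azadkia
\cite[Theorem~2.1]{azadkia} proves a fixed-design oracle inequality. These
results do not cover the misclassification loss with refitting after $V$-fold
selection.

For a deterministic $k$, the accuracy of deleted error estimates goes back to
Rogers and Wagner \cite{rogers} and Devroye and Wagner \cite{dw}. Celisse and
Mary-Huard \cite{celisse} extend the analysis to leave-$p$-out. A basic bound in
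this work says that deleting $p$ observations changes a prediction with
probability $O(p\sqrt k/n)$ \cite[Lemma~D.6]{celisse}. When $p=o(\sqrt n)$, the
bound vanishes for every deterministic sequence of $k$.
Theorem~\ref{thm:plain} applies in that range as well, so the failure there is
caused by selection.

Van der Vaart, Dudoit and van der Laan \cite{vdv} bound the average risk of the
selected rule over the reduced training sets. Lecu\'e and Mitchell \cite{lecue}
isolate the retraining step, justify it under a stability condition, and show by
example that it can be suboptimal for general algorithms. Aggregated hold-out
avoids retraining \cite{agghoo}. Hall, Park and Samworth \cite{hps} rescale a
value of $k$ chosen on smaller samples, with an exponent derived from smoothness
assumptions. When the goal is to identify a linear model, large validation sets
are needed \cite{shao}, whereas our conditions require small ones. See
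\cite{arlot,lei} for surveys.

Song \cite{song} bounds the leave-one-out error of smooth gradient flows by
treating held-out fluctuation and deletion-to-full transfer separately. The
transfer step there uses the jackknife identity that deletion directions average
to zero \cite{quenouille}, together with a second-derivative bound. We use the
same separation and the fold version \eqref{eq:jackknife} of that identity. A
majority vote has no derivatives, so our transfer step relies on monotonicity.

\section{Setup and targets}\label{sec:setup}

Distance ties are broken as in \cite{dw}. Every point, including the query,
carries an independent uniform tag in $[0,1]$. Of two equidistant points, the
one whose tag is closer to the query's tag comes first. We regard the tag as part
of $X$, although distances and $\eta$ do not depend on it. In all our
counterexamples the tie-breaking rule is immaterial.

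We use the following description of a majority vote throughout. List the
training points from nearest to farthest. Then
\begin{equation}\label{eq:race}
 \begin{gathered}
 \text{the order-$j$ rule predicts $y$ if and only if some initial segment}\\
 \text{contains at least $j$ labels $y$ and fewer than $j$ labels $-y$.}
 \end{gathered}
\end{equation}
The score and the risk of the refit are compared through the held-out
disagreement with the Bayes rule,
\begin{equation}\label{eq:D}
 D_n(j)=\frac1n\sum_{i=1}^n|\eta(X_i)|\,
        \mathbf1\{\widehat y_i(j)\neq g^*(X_i)\}.
\end{equation}
Since $m\geq n/2$, both refits satisfy $j\leq j^\sharp\leq\min(2j,n/2)$.
``With high probability'' means with probability tending to one. The letters
$c,C$ denote positive constants that may change from line to line.

\begin{table}[t]
\centering\small
\caption{Notation.}
\begin{tabular}{@{}ll@{}}
\hline
Object & Meaning\\
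\hline
$V,\ p,\ m$ & Number of folds, fold size, and training size $n-p$\\
$j,\ \jh,\ j^\sharp$ & Order of a rule, selected order, and order used in the refit\\
$g_j,\ \widehat y_i(j)$ & Full-sample classifier and held-out prediction\\
$\CV(j),\ D_n(j),\ \Ex(g_{j^\sharp})$ & Score, held-out disagreement, and excess risk of the refit\\
\hline
\end{tabular}
\end{table}

\section{The cross-validation score at all orders}\label{sec:score}

Orders that are small compared with $n$ are handled by the classical
differentiation argument \cite{devroye81}. Put
\[
 L_j=L^*+\E\Bigl[|\eta(X)|\;
 \Pp\bigl\{\mathrm{Bin}\bigl(2j-1,\tfrac{1-|\eta(X)|}2\bigr)\geq j\bigm|X\bigr\}\Bigr].
\]
Then $L_j\to L^*$. Either $|\eta(X)|\in\{0,1\}$ almost surely and $L_j=L^*$ for
every $j$, or $L_j>L^*$ for every $j$.

\begin{lemma}[Small orders]\label{lem:small}
For every design and every law, the following hold.
\begin{enumerate}
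\item[(a)] For fixed $j$, both $\CV(j)$ and $L(g_j)$ converge to $L_j$ in
probability.
\item[(b)] $\limsup_n\E\max_{j_0\leq j\leq\eps n}\Ex(g_j)$ tends to zero as
$j_0\to\infty$ and $\eps\to0$.
\end{enumerate}
\end{lemma}

A minimizer of the score need not be $o(n)$, because a rule whose order is
proportional to $n$ can happen to be Bayes optimal. At such orders the vote may
be nearly tied on a set of positive mass, and one deletion may then change many
predictions. The next bound survives these ties because deleting an observation
moves the vote away from that observation's own label.

\begin{proposition}[One-sided score bound]\label{prop:score}
For every design, every law and every $\eps,\theta>0$, with high probability
\[
 \CV(j)\geq L^*+D_n(j)-\theta
 \qquad\text{for all }\eps n\leq j\leq m/2 .
\]
\end{proposition}

The proofs of Lemma~\ref{lem:small} and Proposition~\ref{prop:score} are in
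Supplement Section~\ref{app:score}.

\section{Transfer from the folds to the full sample}\label{sec:transfer}

Let $P_n$ be the empirical law, and let $P_{-v}$ be the empirical law without the
fold $B_v$. The deletion directions cancel:
\begin{equation}\label{eq:jackknife}
 \frac1V\sum_{v=1}^V(P_{-v}-P_n)=0 .
\end{equation}
If votes were counted in a fixed region, \eqref{eq:jackknife} would make the
full-sample vote an average of the fold votes, and at least one fold would repeat
each mistake of the refit. A nearest-neighbor region moves when points are
deleted. The following condition accounts for that movement.

Fix a query $x$. Its \emph{two-ended list} consists of the observations with
label $-g^*(x)$ from nearest to farthest, followed by those with label $g^*(x)$
from farthest to nearest.

\begin{lemma}[Deletions that preserve a mistake]\label{lem:deletion}
Let $j\leq m/2$ and $j\leq j'\leq n/2$, and suppose $g_{j'}(x)\neq g^*(x)$. Let
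$B$ be a set of $p$ observations that contains at most $j'-j$ of the first $j'$
entries of the two-ended list of $x$ and at least $j'-j$ of its last $j'-1$
entries. Then the order-$j$ rule fitted without $B$ also disagrees with $g^*$ at
$x$.
\end{lemma}

For a random fold, both counts in Lemma~\ref{lem:deletion} have mean
$pj'/n+O(1)$. The plain refit has $j'-j=0$, which is of order $p$ away from that
mean when $j$ is proportional to $n$. The rescaled refit has
$j'-j=pj'/n+O(1)$, so the first-order shift cancels. The condition of the lemma
then asks only that two centered fluctuations have prescribed signs.

\begin{theorem}[Fold-to-full transfer]\label{thm:transfer}
Suppose that $p$ is constant and either refit is used, or that $p\to\infty$,
$V\to\infty$ and the rescaled refit is used. For every law and every
$\eps,\delta\in(0,1/2)$ there is $c>0$ such that, with high probability,
\[
 \Ex(g_{j^\sharp})\geq\delta\ \Longrightarrow\ D_n(j)\geq c
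 \qquad\text{for all }\eps n\leq j\leq m/2 .
\]
\end{theorem}

The proofs of Lemma~\ref{lem:deletion} and Theorem~\ref{thm:transfer} are in
Supplement Section~\ref{app:transfer}.

\section{Obstructions to refitting}\label{sec:obstructions}

The first-order shift is already visible in one dimension.

\begin{example}[A fixed number of folds on the line]\label{ex:line}
Let $X$ have density $1/24$ on $[-5,-1]$, density $1/6$ on $[-1,0]$, and density
$1/12$ on $[0,7]\cup[30,31]$. Let $\eta=-1$ on $[-5,0)$, $\eta=1$ on $[0,7]$, and
$\eta(x)=(x-30)^2/2$ on $[30,31]$. For fixed $V$, every minimizer satisfies
$\jh/m\to1/4$ in probability. The excess risk of the plain refit converges in
probability to $1/(8V)$ if $V\geq3$, and to $1/32$ if $V=2$. More generally,
refitting with an admissible order $(a+o(1))\jh$ is inconsistent for every
constant $a>0$ other than $V/(V-1)$.
\end{example}

In Example~\ref{ex:line}, the decision boundary returns to the origin when half
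of the training sample votes. That large order beats every small one, and the
plain refit misses it. To defeat slowly growing folds, the range of good orders
must be narrower than $p$, although its location fluctuates by order $\sqrt n$.
This can be arranged in the plane.

\begin{theorem}[Unbounded fold size]\label{thm:plain}
Suppose that $p$ is unbounded. There are a law on $\R^2\times\{-1,1\}$ with
$L^*=0$ and a subsequence of the design along which $\min_j\CV(j)\to0$ in
probability and
\[
 \Pp\{L(g_j)\geq1/10\text{ for every minimizer }j\text{ of }\CV\}\to1 .
\]
If $p\leq n/10$ throughout the design, $1/10$ can be replaced by $3/8$. The same
conclusions hold when the score is the average validation error over any
deterministic family of validation sets of size $p\leq n/2$.
\end{theorem}

Rescaling removes the shift, but the fluctuations remain. With boundedly many
folds, it can happen that no fold fluctuates in the direction required by
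Lemma~\ref{lem:deletion}.

\begin{theorem}[Boundedly many folds]\label{thm:rescaled}
Suppose that $V$ does not tend to infinity. There are a law on
$\R^2\times\{-1,1\}$ with $L^*=0$, a constant $c>0$ and a subsequence of the
design along which
\[
 \Pp\Bigl\{\min_j\CV(j)=0\text{, and }
 L(g_{\lfloor jn/m\rfloor})\geq1/5\text{ for every minimizer }j\Bigr\}\geq c .
\]
\end{theorem}

Example~\ref{ex:line} and both theorems are proved in Supplement
Section~\ref{app:obstructions}. The example and Theorem~\ref{thm:rescaled}
together show that, for fixed $V$, no constant multiplier of $\jh$ gives a
universally consistent refit in the plane.

\section{Universal consistency of the refitted classifier}\label{sec:main}

\begin{theorem}[The consistent designs]\label{thm:main}
Let $d\geq2$, and fix a design and a measurable choice of minimizer in
\eqref{eq:cv}.
\begin{enumerate}
\item[(i)] The plain refit is universally consistent in $\R^d$ if and only if $p$
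is bounded.
\item[(ii)] The rescaled refit is universally consistent in $\R^d$ if and only if
$V\to\infty$.
\end{enumerate}
Both conditions remain sufficient when $d=1$.
\end{theorem}

We do not determine the exact conditions for $d=1$, where
Example~\ref{ex:line} is our only negative result.

The counterexamples select orders proportional to $n$. Excluding such orders
restores consistency for each fixed distribution.

\begin{corollary}[Truncated search]\label{cor:truncated}
Let $K\to\infty$ with $K=o(n)$, and minimize the score over $1\leq j\leq K$. For
every design and every $d\geq1$, both refits are universally consistent.
\end{corollary}

Truncation does not make the plain refit competitive with the best order in the
searched range, however slowly that range grows.

\begin{proposition}[No distribution-free oracle inequality]\label{prop:oracle}
Fix $V\geq2$, and minimize the score over $1\leq j\leq K$, where $K\to\infty$ and
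$K=o(n)$. There is a sequence of laws on $\R^2\times\{-1,1\}$ under which
\[
 \min_{j\leq K}L(g_j)=o_{\Pp}(1)
 \qquad\text{and}\qquad
 L(g_{\jh})\geq\tfrac1{10}-o_{\Pp}(1).
\]
\end{proposition}

The proofs for this section are in Supplement Section~\ref{app:main}.

\clearpage
\appendix
\renewcommand{\thesection}{S.\Alph{section}}
\numberwithin{equation}{section}

\section{Proofs for the cross-validation score}\label{app:score}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Fix a query $x$. Let $T_i$ be the probability that an independent copy of $X$
precedes $X_i$ in the order from $x$. Because of the tags, the $T_i$ are
independent and uniform on $[0,1]$. Given that the $k$th smallest value is
$T_{(k)}=t$, the $k-1$ nearer observations, taken in random order, are independent
draws from the law conditioned on $T<t$. Put
\[
 e_x(t)=\E\bigl[\,|\eta(X_1)-\eta(x)|\bigm|T_1<t\bigr].
\]
The event $\{T_1<t\}$ is an open ball together with a part of its boundary sphere
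that is selected by the tags alone. Hence $e_x(t)$ is a weighted mean of the
averages of $|\eta-\eta(x)|$ over an open ball and over its closure. By the
Besicovitch differentiation theorem, for $\mu$-almost every $x$ these averages
tend to zero with the radius. Thus $e_x(t)\to0$ as $t\to0$ for almost every $x$.

(a) Consider two queries. They are either two fresh points classified from the
full sample, or two distinct observations classified from their own training
sets. Each query is independent of its training set, whose size is at least
$n/2$. Since $T_{(2j)}\to0$, the values of $\eta$ at its $2j-1$ neighbors converge
in probability to the value at the query. The neighbors converge to the query in
$\R^d$, and at an atom of $\mu$ their tags converge to its tag. So with high
probability the two queries, together with their neighbors, involve disjoint sets
of labels. On that event the two error indicators are independent given all
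features. Each indicator therefore has mean tending to $L_j$, and their product
has mean tending to $L_j^2$. This gives convergence of $L(g_j)$ and $\CV(j)$ to
$L_j$ in mean square.

(b) For almost every $x$ with $\eta(x)\neq0$, there is $t(x)>0$ such that
$e_x(t)\leq|\eta(x)|/2$ for $t\leq t(x)$. If $g_j(x)\neq g^*(x)$, the first $2j-2$
labels, multiplied by $g^*(x)$, have a nonpositive sum. Given
$T_{(2j-1)}=t\leq t(x)$, each term has mean at least $|\eta(x)|/2$, so Hoeffding's
inequality bounds the probability by $\exp\{-(j-1)\eta(x)^2/4\}$. Also
$T_{(\lceil2\eps n\rceil)}\leq3\eps$ with high probability. The limit superior in
(b) is therefore at most
\[
 \int|\eta(x)|\min\Bigl\{1,\ \mathbf1\{3\eps>t(x)\}
   +\sum_{j\geq j_0}e^{-(j-1)\eta(x)^2/4}\Bigr\}\,d\mu(x),
\]
which tends to zero by dominated convergence.
\end{proof}

\begin{lemma}[Cells]\label{lem:cells}
For $\eps,\theta>0$ there are finitely many disjoint measurable sets of tagged
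features, called cells, with positive masses adding up to at least $1-\theta$,
that have the following property. On an event of high probability that depends
only on the features, for every cell $Q$, query $x\in Q$, order $j\geq\eps n$ and
subsample of size at least $2j-1$, all points of the subsample in $Q$ are among the
$2j-1$ neighbors of $x$ in the subsample.
\end{lemma}

\begin{proof}
It suffices to find, for each cell $Q$, a set $Q^+$ of mass at most $\eps$ that
contains every point preceding or equal to a point of $Q$ in the order from any
$x\in Q$. Indeed, with high probability each of the finitely many sets $Q^+$
contains at most $3\eps n/2\leq2j-1$ observations.

Partition $\R^d$ into cubes of diameter $r$, and keep those whose closed
$r$-neighborhood has mass at most $\eps$. Every point that is not an atom of $\mu$
lies in a kept cube for all small $r$. Fix a small $r$, and take as cells finitely
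many kept cubes with the atoms removed and with all tags allowed. Their
$r$-neighborhoods serve as the sets $Q^+$. Next take finitely many atoms that carry
most of the atomic mass, and split each by tag into intervals of length at most
$\eps/3$. For these cells, $Q^+$ is the same atom with the interval tripled.
Discard cells of mass zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
Write $\eta_i=\eta(X_i)$. Since
$\mathbf1\{\widehat y_i\neq Y_i\}=(1-Y_i\widehat y_i)/2$,
\begin{equation}\label{eq:score-identity}
 \CV(j)=\frac1n\sum_{i=1}^n\frac{1-|\eta_i|}2+D_n(j)
        -\frac1{2n}\sum_{i=1}^n(Y_i-\eta_i)\widehat y_i(j).
\end{equation}
The first term converges to $L^*$ in probability. To bound the last sum, take the
cells of Lemma~\ref{lem:cells}, and condition on features in the event of that
lemma.

Put $s=\lceil\log^2n\rceil$. Among any $s^2$ observations there are $s$ in one fold
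or $s$ in distinct folds. So all but fewer than $s^2$ of the observations in each
cell can be divided into groups of size $s$ of these two kinds. Fix a group $G$,
condition also on the labels outside $G$, and put $S=\sum_{i\in G}Y_i$.

For $i\in G$, let $c_i(j)$ be the sum of the labels of its voters outside $G$. This
number is fixed by the conditioning. If $G$ lies in one fold, no member of $G$
votes for another, and $\widehat y_i(j)$ equals $u_i:=\sgn c_i(j)$. If the members
lie in distinct folds, all other members vote for $i$, and
\[
 \widehat y_i(j)=\sgn\{c_i(j)+S-Y_i\}.
\]
In that case put $u_i=\sgn\{c_i(j)+S\}$. Then $\widehat y_i(j)\leq u_i$ when
$Y_i=1$, and $\widehat y_i(j)\geq u_i$ when $Y_i=-1$. For both kinds of group,
\[
 (Y_i-\eta_i)\widehat y_i(j)\leq(Y_i-\eta_i)u_i .
\]
As $j$ and the value of $S$ vary, $(u_i)_{i\in G}$ ranges over a fixed set of at most
$n(2s+1)$ sign vectors. By Hoeffding's inequality,
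\[
 \Pp\Bigl\{\max_j\sum_{i\in G}(Y_i-\eta_i)\widehat y_i(j)>\theta s\Bigr\}
 \leq n(2s+1)e^{-\theta^2s/2}=o(1/n).
\]
Take a union bound over the groups. The observations outside all groups form a
share at most $\theta+o_{\Pp}(1)$ of the sample, and each contributes at most $2$.
The last sum in \eqref{eq:score-identity} is thus at most
$\{3\theta+o_{\Pp}(1)\}n$, uniformly over $\eps n\leq j\leq m/2$. Since $\theta$ is
arbitrary, the proposition follows.
\end{proof}

\section{Proofs for the fold-to-full transfer}\label{app:transfer}

\begin{proof}[Proof of Lemma~\ref{lem:deletion}]
By \eqref{eq:race}, the first $j'$ entries of the two-ended list have label
$-g^*(x)$, and at most $j'-1$ observations with label $g^*(x)$ are nearer to $x$
than the last of them. Those observations are among the last $j'-1$ entries of the
list. Consider the initial segment, in order of distance, that ends at the $j'$th
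entry. After $B$ is deleted, it has at least $j'-(j'-j)=j$ labels $-g^*(x)$ and at
most $(j'-1)-(j'-j)=j-1$ labels $g^*(x)$. Apply \eqref{eq:race} again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
All orders $j$ below lie in $[\eps n,m/2]$.

\emph{Step 1: mistakes of the refit are visible at the sample points.}
Take the cells of Lemma~\ref{lem:cells} with $\theta=\delta/4$, and put
\[
 E_j=\bigl\{i:\ X_i\text{ lies in a cell},\ |\eta(X_i)|\geq\delta/4,\
       Y_i=g^*(X_i)\neq g_{j^\sharp}(X_i)\bigr\}.
\]
Suppose $\Ex(g_{j^\sharp})\geq\delta$. The points that lie in a cell and satisfy
$|\eta|\geq\delta/4$ and $g_{j^\sharp}\neq g^*$ then have mass at least $\delta/2$.
A fresh observation therefore meets the conditions defining $E_j$ with probability
at least $\delta/4$.

Fix a cell $Q$. Condition on which $n_Q$ observations fall in $Q$ and on all other
observations. Those in $Q$ are then independent draws from the law conditioned on
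$Q$. On the event of Lemma~\ref{lem:cells}, the vote of $g_{j^\sharp}$ at $x\in Q$
is the sum of all labels in $Q$ plus the labels of the first $2j^\sharp-1-n_Q$
outside points. So the restriction of $g_{j^\sharp}$ to $Q$ belongs to a family of
at most $n(2n+1)$ functions that is fixed by the conditioning. Hoeffding's
inequality and a union bound show that, with high probability,
\begin{equation}\label{eq:visible}
 \Ex(g_{j^\sharp})\geq\delta\ \Longrightarrow\ |E_j|\geq\delta n/5
 \qquad\text{for all }j .
\end{equation}

\emph{Step 2: an event for a fold that serves all orders at once.}
The observations are exchangeable, so we may take the folds to be a uniformly
random partition independent of the sample. Condition on the sample, which fixes
the sets $E_j$. Put $q=\lceil n^{1/4}/V\rceil$. Then $qV\geq n^{1/4}$. If $p$ is
constant, $q=1$ for large $n$. If $p\to\infty$, then $q=o(\sqrt p)$, because $q>1$
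forces $p>n^{3/4}$.

Generate the folds in two rounds. First draw disjoint uniformly random sets
$H_1,\ldots,H_V$ of size $p-q$. Then distribute the set $R$ of the remaining $qV$
observations uniformly at random, $q$ to each fold.

Let $H[t]$ be the number of elements of $H$ among the first $t$ entries of the
two-ended list of $X_i$. Call $H$ \emph{adverse} for $i$ under the following
condition:
\[
 \begin{array}{ll}
 \text{for constant $p$:}&
   H\text{ lies within the last }\lfloor\eps n\rfloor-1\text{ entries};\\[2pt]
 \text{for $p\to\infty$:}&
   H[t]\leq pt/n-\sqrt p\ \text{ for all }\eps n/2\leq t\leq n-\eps n/2 .
 \end{array}
\]
We claim that, for large $n$ and every $j$,
\begin{equation}\label{eq:adverse}
 i\in E_j\cap R\cap B_v\ \text{ and }\ H_v\text{ adverse for }i
 \quad\Longrightarrow\quad \widehat y_i(j)\neq g^*(X_i).
\end{equation}
Put $j'=j^\sharp$ and $\Delta=j'-j$. We check the two conditions of
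Lemma~\ref{lem:deletion}.

For constant $p$ we have $B_v=H_v\cup\{i\}$ and
$0\leq\Delta\leq\lfloor p/2\rfloor\leq p-1$. The $p-1$ points of $H_v$ are among the
last $j'-1$ entries, which are disjoint from the first $j'$. Observation $i$ is not
among the first $j'$ entries either, because $Y_i=g^*(X_i)$. Both conditions hold.

For $p\to\infty$ we have $\Delta=\lfloor jp/m\rfloor$, so $|\Delta-pj'/n|\leq1$. The
number of points of $B_v$ among the first $j'$ entries is at most
$pj'/n-\sqrt p+q\leq\Delta$. The number among the last $j'-1$ entries is at least
\[
 p-q-H_v[n-j'+1]\geq p(j'-1)/n+\sqrt p-q\geq\Delta .
\]
This proves \eqref{eq:adverse}.

\emph{Step 3: a positive share of the sets $H_v$ is adverse.}
Let $a_i$ be the fraction of $H_1,\ldots,H_V$ that are adverse for $i$. We show that
there is $c_0>0$ such that
\begin{equation}\label{eq:share}
 \max_i\E\bigl[(a_i-c_0)^2\bigm|i\in R\bigr]\to0 ,
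\end{equation}
uniformly in the sample. Since $V\to\infty$, it suffices to show that, given
$i\in R$, the set $H_1$ is adverse with probability $c_0+o(1)$, and that both $H_1$
and $H_2$ are adverse with probability $c_0^2+o(1)$. For constant $p$ this holds with
$c_0=\eps^{p-1}$.

Let $p\to\infty$. Conditioning on $i\in R$ removes one position from the list. This
shifts the other positions by at most one and changes each $H[t]$ by at most one.
Represent the remaining positions as the ranks of $n-1$ independent uniform
variables $\xi_l$, with $H_1$ and $H_2$ corresponding to two disjoint blocks of $p-q$
variables. If $F_v$ is the empirical distribution function of block $v$, then
\[
 H_v[t]=(p-q)F_v(\xi_{(t)})+O(1),
 \qquad
 \max_t|\xi_{(t)}-t/n|=O_{\Pp}(n^{-1/2}).
\]
Here $q=o(\sqrt p)$, and $pn^{-1/2}=o(\sqrt p)$ because $V\to\infty$. By Donsker's
theorem, the processes $(H_v[t]-pt/n)/\sqrt p$ for $v=1,2$, indexed by $t/n$,
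converge to independent Brownian bridges. The maximum of a Brownian bridge over
$[\eps/2,1-\eps/2]$ has no atoms and is below $-1$ with some probability $c_0>0$.
This proves \eqref{eq:share}, and hence
\begin{equation}\label{eq:share-average}
 \frac1{|R|}\sum_{i\in R}|a_i-c_0|=o_{\Pp}(1).
\end{equation}

\emph{Step 4: uniformity in the order.}
Let $E_j'=\{i\in E_j:\widehat y_i(j)\neq g^*(X_i)\}$. Given $H_1,\ldots,H_V$,
consider the number of $i\in E_j\cap R$ whose own set $H_v$ is adverse. It is a
function of a uniform permutation of $R$, has mean $\sum_{i\in E_j\cap R}a_i$, and
changes by at most $2$ under a transposition. By the bounded-differences inequality
for permutations \cite{mcdiarmid}, it deviates from its mean by more than
$\theta|R|$ with probability at most $2e^{-\theta^2|R|/8}$. Since
$|R|\geq n^{1/4}$, we can take a union bound over $j$. With \eqref{eq:adverse} and
\eqref{eq:share-average}, this gives
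\[
 \frac{|E_j'\cap R|}{|R|}\geq c_0\,\frac{|E_j\cap R|}{|R|}-o_{\Pp}(1)
 \qquad\text{uniformly in }j .
\]
Now condition on the folds instead. The sets $E_j$ and $E_j'$ are then fixed, and $R$
consists of independent uniform $q$-subsets of the folds. By Hoeffding's inequality
for sampling without replacement \cite[Theorem~4]{hoeffding}, the share of a fixed
set in $R$ differs from its share in $[n]$ by more than $\theta$ with probability at
most $2e^{-2\theta^2|R|}$. Another union bound gives
$|E_j'|/n\geq c_0|E_j|/n-o_{\Pp}(1)$ uniformly in $j$. Finally,
$D_n(j)\geq(\delta/4)|E_j'|/n$. Together with \eqref{eq:visible}, this proves the
theorem with $c=c_0\delta^2/40$.
\end{proof}

\section{Proofs for the obstructions}\label{app:obstructions}

\subsection{The example on the line}

\begin{proof}[Verification of Example~\ref{ex:line}]
Consider the order-$j$ rule $g$ fitted to a sample of size $\nu\in\{m,n\}$, and put
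$t=12j/\nu\in(0,6]$. The statements below hold with high probability,
simultaneously for all $j$ and for the $V+1$ samples involved.

The interval $[0,7]$ contains more than $\nu/2$ points. By \eqref{eq:race},
predictions on $[-5,7]$ therefore do not depend on the points in $[30,31]$. Let
$\alpha_j<0<\beta_j$ be the $j$th sample points to the left and to the right of the
origin. The voters are $2j-1$ consecutive points, so they cannot include both
$\alpha_j$ and $\beta_j$. It follows that $g(x)=\sgn\{x-(\alpha_j+\beta_j)/2\}$ for
almost every $x\in[-5,7]$. If $\alpha_j$ does not exist, $g=1$ there. Uniform
convergence of sample quantiles gives
\[
 (\alpha_j+\beta_j)/2=\tau(t)+O_{\Pp}(n^{-1/2}),
 \qquad \tau(t)=\min\{t/4,\,(3-t)/2\}.
\]
Consequently,
\begin{equation}\label{eq:line-bias}
 \Ex(g)\geq c\min(t,|t-3|)-O_{\Pp}(n^{-1/2}).
\end{equation}
For $t\geq5/4$ we have $g=1$ on $[30,31]$, because $[0,31]$ contains at least $j$
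positive and fewer than $j$ negative labels. For $5/4\leq t\leq7/2$ the excess risk
is thus the mass between $0$ and $(\alpha_j+\beta_j)/2$. In particular it is
$O_{\Pp}(n^{-1/2})$ at $j=\lfloor\nu/4\rfloor$.

Now let $j\leq n^{4/7}$, and let $I$ be the middle half of $[30,30+j^{-1/4}]$.
Condition on features whose gaps in $[30,31]$ are at most $C(\log n)/n$. The voters
of $x\in I$ lie within distance $\ell=2Cj(\log n)/n=o(j^{-1/4})$ of $x$, so their
labels have means at most $j^{-1/2}/2$. By comparison with a binomial variable and
the central limit theorem, $g(x)=-1$ with probability at least a constant $c_1>0$.
Cut $I$ into blocks of length $3\ell$. Alternate blocks depend on disjoint labels,
and there are at least $cn^{2/7}/\log n$ of them. By Hoeffding's inequality and a
union bound over $j$, we have $g=-1$ on a subset of $I$ of length at least
$cj^{-1/4}$. Since $\eta\geq j^{-1/2}/32$ on $I$,
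\begin{equation}\label{eq:line-noise}
 \Ex(g)\geq cj^{-3/4}\geq cn^{-3/7}.
\end{equation}

Fix $\zeta>0$. By \eqref{eq:line-bias} and \eqref{eq:line-noise}, every order with
$|t-3|\geq\zeta$ has excess risk at least $cn^{-3/7}$. Hoeffding's inequality within
each fold shows that $\CV(j)$ is within $O_{\Pp}(\sqrt{(\log n)/n})$ of the average
risk of the $V$ fold classifiers, uniformly in $j$. Hence $12\jh/m\to3$ in
probability. For the plain refit, $t\to3(1-1/V)\in[3/2,3)$, and the excess risk
converges to $\tau(3-3/V)/12$, which is the stated limit. With multiplier $a$ we
have $t\to3a(1-1/V)$, and \eqref{eq:line-bias} gives the last claim.
\end{proof}

\subsection{A planar construction}

The law below has rare negative points, called needles, hidden among positive
points on a circle. Small orders misclassify the needles. Each needle has a distant
mirror point that gives it a few extra negative votes at one large scale. Only a
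narrow range of orders classifies both the circle and the needles correctly. As in
constructions of slow rates \cite{devroye82}, the needles are added in stages, one
for each member of a sparse subsequence of the design.

Let $\omega\in\{1/40,1/80\}$ be a unit of mass. Labels are determined by location,
as follows.
\begin{center}
\begin{tabular}{llc}
\hline
Label & Part of the support & Mass\\
\hline
$+1$ & the atom $a=(10,60)$ & $4\omega$\\
$+1$ & the unit circle $\Gamma$, with uniform law & $11\omega$\\
$+1$ & the atom $z=(100,0)$ & $6\omega$\\
$-1$ & the \emph{inner set}: the atom $h=(-30,60)$ and all needles & $17\omega$\\
$-1$ & the \emph{outer set}: the atom $h'=(-110,0)$ and all mirror points & $2\omega$\\
\hline
\end{tabular}
\end{center}
When $\omega=1/80$, add four atoms $f_1,f_2,f_3,f_4$ on the horizontal axis at
$997$, $1000$, $1002$, $1003.5$. Their labels are $+1,+1,-1,-1$ and their masses are
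$3\omega,17\omega,17\omega,3\omega$.

Stage $s\geq1$ is attached to a member $(n_s,p_s)$ of the design. Its amplitude is
$A_s=p_s^{2/3}$ for Theorem~\ref{thm:plain} and $A_s=4\sqrt{n_s}$ for
Theorem~\ref{thm:rescaled}. Take $M_s=\lceil n_sp_s^{-3/4}\rceil$ equally spaced
angles $\phi$ spanning $[2\cdot2^{-s}/200,\ 3\cdot2^{-s}/200]$, and put
$e_\phi=(-\cos\phi,\sin\phi)$. Choose $0<\gamma_s\leq1/n_s$ so small that
$(1+\gamma_s)\cos(\phi-\phi')\leq1$ whenever $\phi$ is an angle of stage $s$ and
$\phi'$ is another angle of stage $s$ or lies in the angular interval of another
stage. For each angle $\phi$ of stage $s$, place
\begin{itemize}
\item a needle at $(1+\gamma_s)e_\phi$, with mass $1/(sn_s)$;
\item a mirror point at the reflection of $z$ in the line
$\{x:\langle x,e_\phi\rangle=1+\gamma_s/2\}$, with mass $A_s/n_s$.
\end{itemize}
The needles of stage $s$ have total mass $b_s=M_s/(sn_s)\geq p_s^{-3/4}/s$.

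Let $\kappa\leq1/160$ be a small absolute constant, to be fixed in
Lemma~\ref{lem:needles}. Choose the stages inductively so that $n_s$ increases,
$A_s/n_s$ decreases, and, with $n_0=1$,
\begin{equation}\label{eq:stages}
 p_s\geq2^{10s},\qquad b_s\leq\kappa4^{-s},\qquad
 b_s+M_sA_s/n_s\leq2^{-s}\omega/n_{s-1}.
\end{equation}
In both applications these conditions hold once $p_s$ is large enough. (For
Theorem~\ref{thm:rescaled}, the ratio $n_s/p_s$ is constant.) The needles have total
mass at most $\omega/2$, and the mirror points have total mass at most $\omega$. The
atoms $h$ and $h'$ carry the rest of the inner and outer masses.

From now on $(n,p,A,b)=(n_s,p_s,A_s,b_s)$ and $s\to\infty$. By \eqref{eq:stages},
with high probability the sample contains no point of a stage later than $s$. Also
\begin{equation}\label{eq:b-large}
 pb\to\infty,\qquad e^{-cp^{1/3}}=o(b)\quad\text{for every }c>0 .
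\end{equation}

Every mirror point is within distance $3$ of $(-102,0)$. The reflecting line for
$\phi$ separates the needle $\phi$ from $z$, from $\Gamma$ and from all other needles.
So among the points of $\Gamma$ and the needles, only the needle $\phi$ is nearer to
the mirror point $\phi$ than to $z$. Comparing the remaining distances gives the
following orders, where $\Gamma^*$ denotes $\Gamma$ together with all needles.
\begin{center}
\begin{tabular}{ll}
\hline
Query & Parts of the support, from nearest to farthest\\
\hline
a point of $\Gamma$ & $\Gamma^*$, $a$, $h$, $z$, the outer set\\
the needle $\phi$ & $\Gamma^*$, $a$, $h$, the mirror point $\phi$, $z$, the rest of the outer set\\
$a$ & $a$, $h$, $\Gamma^*$, $z$, the outer set\\
$z$ & $z$, $\Gamma^*$, $a$, $h$, the outer set\\
$h$ or an outer point & $a$, $\Gamma$ and the inner and outer sets in some order, then $z$\\
\hline
\end{tabular}
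\end{center}
If the atoms $f_1,\ldots,f_4$ are present, they follow in that order in every row.

Call a training sample of size $m$ \emph{typical} if its numbers of points at $a$, on
$\Gamma$, at $z$, at $h$, at needles, in the outer set and at each $f_l$ are all within
$\omega m/10$ of their means. This fails with probability at most $Ce^{-cm}$. Let
$N$, $G_\phi$, $F_2$ and $F_3$ be the numbers of training points in the inner set, at
the mirror point $\phi$, at $f_2$ and at $f_3$.

\begin{lemma}[Predictions at large orders]\label{lem:votes}
For a typical training sample and $j\leq m/2$, the following hold.
\begin{enumerate}
\item[(a)] If $5\omega m\leq j\leq N$, then $a$ is misclassified. If, in addition, $j$
exceeds the number of points in $\Gamma\cup\{a\}$, then all of $\Gamma$ is
misclassified.
\item[(b)] If $j>N+G_\phi$, then the needle $\phi$ is misclassified.
\item[(c)] Let $16\omega m\leq j\leq18\omega m$. Then $a$ and $\Gamma$ are classified
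correctly if $j>N$. The needle $\phi$ is classified correctly if $j\leq N+G_\phi$. The
atom $f_2$ is misclassified exactly when $F_2<j\leq F_3$. All other parts of the
support are classified correctly.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply \eqref{eq:race} to the table. In units of $\omega m$, the set
$\Gamma\cup\{a\}$ has at most $15.2$ points, $\Gamma\cup\{a,z\}$ has at least $20.7$,
the atom $h$ has at least $16.4$, and the needles have at most $0.6$. The inner and
outer sets together have between $18.7$ and $19.3$.

(a) If $j$ is at most the count at $h$, use the segment from $a$ that ends at $h$.
Otherwise $j$ exceeds the count in $\Gamma\cup\{a\}$, and we use the segment that ends
just before $z$. The latter segment also gives the claim for $\Gamma$.

(b) If $j\leq20.7\omega m$, use the segment that ends at $z$. Larger orders occur only
when $\omega=1/80$. For those, the segment that ends at $f_2$ has at least
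$40.5\omega m\geq j$ positive labels and at most $19.3\omega m$ negative labels.

(c) For $a$ and $\Gamma$, use the segment that ends at $z$. For needles, for $h$ and for
outer points, use the segment that ends just before $z$. For $z$, use the segment that
ends at $a$. The atom $f_1$ sees $f_1,f_2$ first, and $f_3,f_4$ see each other first,
so these three are classified correctly. The atom $f_2$ sees $f_2,f_3,f_1$ in that
order, which gives the stated condition.
\end{proof}

\begin{lemma}[Needles at small orders]\label{lem:needles}
If $\kappa$ is small enough, then, uniformly over the needles $x$ of stage $s$, a
training sample of size $m\in[n/2,n]$ misclassifies $x$ at every order
$j\leq8\omega m$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
For $r\leq3$, the closed ball of radius $r$ about $x$ meets only $\Gamma^*$. Let
$\mu_+(r)$ and $\mu_-(r)$ be its positive and negative masses. The function $\mu_+$ is
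continuous, increases from $0$ to $11\omega$, and satisfies $r\leq C\mu_+(r)+1/n$. The
ball contains at most $1+C2^sM_sr$ needles of stage $s$. It meets a stage $s'\neq s$
only if $r\geq c2^{-\min(s,s')}$, and in that case $b_{s'}\leq C\kappa2^{-s'}r$.
Therefore
\[
 \mu_-(r)\leq\frac1{sn}+C\kappa r,
 \qquad\text{and}\qquad
 \mu_-(r)\leq\frac1{sn}+C\kappa2^{-s}r\quad\text{if }r<c2^{-s}.
\]
By \eqref{eq:race}, $x$ is misclassified at order $j$ if some ball contains at least $j$
positive and fewer than $j$ negative training points. Both counts are binomial.

For $j\leq\sqrt m$, choose $r$ with $m\mu_+(r)=j\sqrt s$. Since $m\geq p\geq2^{10s}$, we
have $r=o(2^{-s})$, so $m\mu_-(r)\leq Cj/s$. Chernoff bounds show that this ball fails
with probability at most $(eC/s)^j+e^{-j\sqrt s/8}$ for large $s$.

For $\sqrt m<j\leq8\omega m$, choose $r$ with $m\mu_+(r)=5j/4$. For small $\kappa$ and
large $s$ we have $m\mu_-(r)\leq j/2$, and the ball fails with probability at most
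$2e^{-cj}$. The sum of all these bounds tends to zero.
\end{proof}

\subsection{Failure of the two refits}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Take $\omega=1/40$ and $A=p^{2/3}$. We treat a general family of validation sets of
size $p$. The score is the share of misclassified pairs $(B,i)$, where $B$ is a
validation set and $i\in B$. Let $N$ be the full-sample count in the inner set. Let
$N_B$ and $G_{B,\phi}$ be the counts after deleting $B$, and put
\[
 j_0=N-17\omega p=17\omega m+O_{\Pp}(\sqrt n).
\]
Then $j_0-N_B$ is a centered binomial variable with $p$ trials.

Call a pair $(B,i)$ \emph{regular} if the following three conditions hold.
\begin{itemize}
\item The training sample is typical, and $|N_B-j_0|\leq A/10$.
\item If $X_i$ is a needle $\phi$ of a stage at most $s$, then $G_{B,\phi}\geq2A/5$.
\item If $X_i$ is a needle $\phi$ of stage $s$, then $G_{B,\phi}\leq2A$.
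\end{itemize}
The count $G_{B,\phi}$ is independent of $X_i$. Its mean is at least $A/2$ for stages up
to $s$, and at most $A$ for stage $s$. By Chernoff bounds and \eqref{eq:b-large}, a pair
is irregular with probability at most $Ce^{-cp^{1/3}}=o(b)$. By Markov's inequality,
the share of irregular pairs is $o_{\Pp}(b)$.

In each validation set, the share of stage-$s$ needles has mean $b$ and standard
deviation at most $\sqrt{b/p}=o(b)$. So the share of pairs whose observation is a
stage-$s$ needle is $\{1+o_{\Pp}(1)\}b$. In the same way, the share whose observation
is $a$ equals $1/10+o_{\Pp}(1)$.

Put $j^*=\lceil j_0+A/5\rceil$. With high probability,
$16\omega m\leq j^*\leq18\omega m$ and no later stage is sampled. Every regular pair
has $N_B<j^*$, and a regular pair at a needle has $j^*\leq N_B+G_{B,\phi}$. By
Lemma~\ref{lem:votes}(c), all regular pairs are classified correctly. Hence
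\[
 \CV(j^*)=o_{\Pp}(b).
\]
The following bounds hold uniformly over the stated ranges.
\begin{itemize}
\item For $j\leq8\omega m$, Lemma~\ref{lem:needles} and Markov's inequality give
$\CV(j)\geq\{1-o_{\Pp}(1)\}b$.
\item For $8\omega m<j\leq j_0-A/10$, Lemma~\ref{lem:votes}(a) gives
$\CV(j)\geq1/10-o_{\Pp}(1)$.
\item For $j>j_0+3A$, Lemma~\ref{lem:votes}(b) gives $\CV(j)\geq\{1-o_{\Pp}(1)\}b$.
\end{itemize}
With high probability, every minimizer therefore satisfies
\begin{equation}\label{eq:window}
 j_0-A/10<j\leq j_0+3A=N-17\omega p+3p^{2/3}<N .
\end{equation}
In particular $j=\{17\omega+o_{\Pp}(1)\}m\geq5\omega n$. Apply
Lemma~\ref{lem:votes}(a) to the full sample, with $n$ in place of $m$. It shows that
$g_j$ misclassifies $a$, which has mass $1/10$. If $p\leq n/10$, then
$j\geq\{15.3\omega-o_{\Pp}(1)\}n$ exceeds the full-sample count in $\Gamma\cup\{a\}$.
Then $\Gamma$ is misclassified as well, and $L(g_j)\geq15\omega=3/8$.
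\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rescaled}]
Pass to a subsequence on which $V$ is constant. Take $\omega=1/80$ and $A=4\sqrt n$, and
put $\lambda=n/m$. Let $N,F_2,F_3$ be the full-sample counts, and let
$N_v,F_{2,v},F_{3,v},G_{v,\phi}$ be the counts after deleting fold $v$.

By Chernoff bounds, \eqref{eq:b-large} and Lemma~\ref{lem:needles}, the following hold
with high probability.
\begin{itemize}
\item The full sample and all $V$ training samples are typical, and no later stage is
sampled.
\item For all $v$, we have $\lambda G_{v,\phi}\geq3.5\sqrt n$ at stages up to $s$, and
$\lambda G_{v,\phi}\leq4.5\sqrt n$ at stage $s$.
\item Every fold contains a copy of $a$ and a needle of stage $s$.
\item The score is positive at every order $j\leq8\omega m$.
\end{itemize}
Consider in addition the event
\begin{equation}\label{eq:gaussian-event}
 \begin{gathered}
 \max_v|\lambda N_v-N|<\sqrt n,\qquad F_2<N,\qquad F_3>N+5\sqrt n,\\
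 \lambda F_{2,1}>N+3\sqrt n,\qquad
 \max_{v\geq2}\lambda F_{3,v}<N+\sqrt n .
 \end{gathered}
\end{equation}
Take the counts of the inner set, $f_2$ and $f_3$ within each fold, subtract their common
mean $17\omega p$, and divide by $\sqrt n$. These $3V$ variables converge to a
nondegenerate Gaussian vector. The event \eqref{eq:gaussian-event} says that they lie in
a fixed open polyhedron. The polyhedron is nonempty. For example, take all inner
coordinates equal to $0$, take the $f_2$ and $f_3$ coordinates equal to $10$ in the folds
$v\geq2$, and choose their values in fold $1$ to make the two totals $-1$ and $6$. So the
probability of \eqref{eq:gaussian-event} has a positive limit. We work on its
intersection with the events above.

Put $j^*=\lceil(N+2\sqrt n)/\lambda\rceil$, which lies in $[16\omega m,18\omega m]$. For
every $v$ and every sampled needle $\phi$, we have $N_v<j^*\leq N_v+G_{v,\phi}$. Also
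$j^*\leq F_{2,1}$, and $j^*>F_{3,v}$ for $v\geq2$. By Lemma~\ref{lem:votes}(c),
$\CV(j^*)=0$.

Let $j$ be any minimizer. Its score is zero, so $j>8\omega m$. By
Lemma~\ref{lem:votes}(a) and (b),
\[
 \max_v\lambda N_v<\lambda j\leq\min_v\lambda N_v+4.5\sqrt n .
\]
By \eqref{eq:jackknife}, the numbers $\lambda N_v$ have average $N$. Hence
\[
 F_2<N\leq\lfloor\lambda j\rfloor\leq N+4.5\sqrt n<F_3 .
\]
Lemma~\ref{lem:votes}(c), applied to the full sample, shows that the rescaled refit
misclassifies $f_2$. This atom has mass $17/80>1/5$.
\end{proof}

\section{Proofs for universal consistency}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity follows from Theorems~\ref{thm:plain} and~\ref{thm:rescaled}, after embedding
$\R^2$ in $\R^d$.

For sufficiency, every subsequence has a further subsequence on which $p$ is constant or
$p\to\infty$. We may therefore assume the hypothesis of Theorem~\ref{thm:transfer}. Since
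$L_j\to L^*$, Lemma~\ref{lem:small}(a) gives
\begin{equation}\label{eq:min-score}
 \CV(\jh)\leq L^*+o_{\Pp}(1).
\end{equation}
Fix $\delta\in(0,1/2)$. By Lemma~\ref{lem:small}(b), choose $j_0$ and $\eps$ with
\[
 \limsup_n\E\max_{j_0\leq j\leq2\eps n}\Ex(g_j)\leq\delta^2 .
\]
Split the event $\{\Ex(g_{\jh^\sharp})\geq\delta\}$ according to the size of $\jh$.
\begin{itemize}
\item Suppose $\jh<j_0$. If $L_j=L^*$ for every $j$, then
$\max_{j\leq2j_0}\Ex(g_j)\to0$ in probability. Otherwise $\CV(j)\to L_j>L^*$ for each
$j<j_0$, and \eqref{eq:min-score} gives $\Pp\{\jh<j_0\}\to0$. In both cases this part has
probability $o(1)$.
\item Suppose $j_0\leq\jh<\eps n$. Then $j_0\leq\jh^\sharp\leq2\eps n$. By Markov's
inequality, this part has probability at most $\delta+o(1)$.
\item Suppose $\jh\geq\eps n$. Outside an event of probability $o(1)$,
Theorem~\ref{thm:transfer} and Proposition~\ref{prop:score} give $\CV(\jh)\geq L^*+c/2$.
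By \eqref{eq:min-score}, this part has probability $o(1)$.
\end{itemize}
Thus $\Ex(g_{\jh^\sharp})\to0$ in probability. It is bounded, so it also converges in
mean.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:truncated}]
The bound \eqref{eq:min-score} still holds because $K\to\infty$. The first two cases in
the preceding proof use no assumption on the design. The third case is empty for large
$n$, because $K=o(n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Put $\rho=\lfloor m/(2K)\rfloor$ and $(n',m',p')=(n,m,p)/\rho$. Then
$m'=(2+o(1))K\to\infty$ and $K\leq m'/2$. Take the planar law with $\omega=1/40$ and a
single stage $s$, built from $(n',p')$ with amplitude $A=(p')^{2/3}$. Let $s\to\infty$
slowly enough that \eqref{eq:stages} holds with $n_{s-1}$ replaced by $1$. The required
law is the uniform mixture of $\rho$ translates of this law whose supports are more than
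$1000$ apart.

Within one copy, the training counts are binomial with the same means as for a sample of
size $m'$ from the planar law. Lemma~\ref{lem:votes} is deterministic, and the initial
segments used in its proof stay inside the copy. The proof of Lemma~\ref{lem:needles} uses
only Chernoff bounds in terms of those means. Both lemmas therefore apply with $m'$ in
place of $m$.

Define regular pairs as in the proof of Theorem~\ref{thm:plain}, using the counts in the
observation's own copy and the deterministic center $j_0=17\omega m'$. Since $V$ is fixed,
\[
 \Pp\{|N_B-j_0|>A/10\}\leq2e^{-cA^2/m'}=o(b).
\]
So the irregular pairs again form a share $o_{\Pp}(b)$. The order
$j^*=\lceil j_0+A/5\rceil$ is at most $K$ for large $n$. The comparison of its score with
the three ranges in that proof gives $\jh=\{17\omega+o_{\Pp}(1)\}m'$.

In all but a share $o_{\Pp}(1)$ of the copies, the full-sample counts are within
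$(n')^{2/3}$ of their means. In those copies $5\omega n'\leq\jh\leq N$, so $a$ is
misclassified. This gives $L(g_{\jh})\geq1/10-o_{\Pp}(1)$.

Finally, take $j=\lceil\omega n'\rceil\leq K$. In the same copies, each of $a$, $z$, $h$
and the outer set contains more than $j$ points, and a query in one of these parts sees
that part first. The set $\Gamma^*$ contains more than $j$ positive and fewer than $j$
negative points. So only the needles can be misclassified there, and
$L(g_j)\leq b+o_{\Pp}(1)=o_{\Pp}(1)$.
\end{proof}

\end{document}
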